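\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\title{The Value of Partial Public Safety Power Shutoffs under Uniform Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utilities call public safety power shutoffs (PSPSs) to prevent wildfires, and divide their grids into sections so that only the risky ones lose power. In this work, we ask whether sections have any value when they are identical and face the same weather. We consider $T$ days, a budget of $N$ shutoff days, and a constant switching cost $K$ charged in proportion to the share of the area switched. Let $\Gamma$ be the smaller of the penalty per day over budget and the maximum daily benefit of a shutoff. We study three scenarios. In the first, the weather process is arbitrary and may depend on $T$ and $N$. We show that the largest possible gain of partial over all-or-nothing shutoffs is $\frac12\sqrt{K\Gamma N(1-N/T)}+O(K+\Gamma)$, and we give the corresponding formula for every finite number of sections. In the second, the daily benefit is a fixed function of a fixed finite ergodic Markov chain, and the gain is $O(\log T)$. In the third, the weather is known in advance, and the gain is at most $K$. Lastly, we show that the gain from unrestricted partial shutoffs equals the duality gap that remains when the budget is replaced by the best weather-contingent price.
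\end{abstract}

\section{Introduction}
A public safety power shutoff (PSPS) prevents power lines from igniting wildfires, at the cost of interrupting service. \citet{LL} model the scheduling of PSPSs in one geographic area as a multiple secretary problem with switching costs. Each day, the operator observes the weather and decides whether the whole area will be de-energized on the next day. A number of shutoff days is budgeted, and further days are penalized.

In this work, we ask what is lost by making this decision all-or-nothing. Suppose that the area is split into identical sections which share the budget, and that all costs are proportional to the share of the area concerned. There is no risky section to target, so one might expect no gain. This is true if switching is free, and it is true if the budget is replaced by a linear price. We show that it is false when both features are present. A divided area can spend its budget at an intermediate rate without switching, and so hold the right reserve whenever a dangerous period begins. An undivided area must either switch repeatedly or be caught with the wrong reserve.

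We quantify this effect in three scenarios, with $K$, $\Gamma$, $N$, and $T$ as above:
\begin{enumerate}
\item The weather is arbitrary. We determine the largest possible gain from $m$ sections up to an additive $O(K+\Gamma)$. It is $\frac12\sqrt{K\Gamma N(1-N/T)}$ for $m=\infty$, and $\frac12\sqrt{K\Gamma N(1-1/m)}$ for $m\le T/N$ (Section~\ref{sec:s1}).
\item The daily benefit is a fixed function of a fixed finite ergodic Markov chain. The gain is then $O(\log T)$, uniformly in the budget (Section~\ref{sec:s2}).
\item The weather is known on the first day. The gain is then at most $K$ (Section~\ref{sec:s3}).
\end{enumerate}
The first is our main result. It rests on an online rounding rule that preserves all marginals, needs no weather model, and attains the optimal leading constant.

\paragraph*{Related work.}
Network models of partial de-energization, e.g., \citep{Rhodes,Zhao}, exploit differences between lines. Our sections have no such differences. Without switching costs, our problem is a multiple secretary problem \citep{AG} or a swing option. The closest result is that of \citet[Theorem~2]{BBP}: swing options with integer volume constraints admit all-or-nothing optimal controls for any payoff process. We determine by how much this fails under a switching cost. Binary and fractional problems with a volume constraint and switching costs were studied by \citet{OPR,OCS}, who compare online algorithms with the hindsight optimum. Here, both operators have the same information. Duality gaps of nonconvex stochastic programs were compared in \citep{DR}. \citet{LL} study relaxations of the PSPS budget in a per-round sense, which does not detect terms of order $\sqrt T$.

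We now turn to rounding. A random threshold preserves marginals and switching costs but not a budget; see \citep{AQ} for lossless online rounding without a budget. Systematic sampling \citep{Madow} and online level-set rounding \citep{NSW} preserve marginals and a budget but not switching costs. Deterministic trade-offs between switches and accumulated rounding error are given in \citep{SZ}, and a square-root balance of this kind goes back to the lot size formula of \citet{Harris}. Our contribution is the exact leading term for an operator who does not know the future. The construction borrows the persistent motion of lifted Markov chains \citep{DHN} and the auxiliary level of slice sampling \citep{Neal}. In Scenario~2, we use the opposite-ordering device for balancing sums \citep{CY}.

The paper is organized as follows. Section~\ref{sec:model} presents the model and the results, and Section~\ref{sec:analysis} proves them. Section~\ref{sec:price} applies them to pricing the budget. Section~\ref{sec:num} evaluates the bounds in two examples, and Section~\ref{sec:conclusion} concludes.

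\section{Partial PSPS Scenarios}\label{sec:model}
Let $1\le N<T$ be integers. In \citep{LL}, the observations $\XX_t$ form a finite Markov chain, and the expected benefit of a PSPS called on day $t$ is
\begin{equation}\label{eq:r}
r_t=\E\left[A_{t+1}f_{t+1}(\XX_{t+1})\mid\XX_t\right]-a_{t+1},
\end{equation}
where $A_t$ is the cost of a wildfire, $f_t$ is a binary risk indicator, and $a_t$ is the lost revenue. More generally, fix $R>0$. A \emph{weather process} is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ and adapted benefits $r_t\le R$. We write $\E_t$ for expectation given $\mathcal F_t$.

Let $y_t$ be the share of the area for which a PSPS is called on day $t$, with $y_0=0$. With $m$ sections, a \emph{schedule} is an adapted process with values in $\mathcal Y_m=\{0,1/m,\dots,1\}$. We let $\mathcal Y_\infty=[0,1]$. Define
\[
S(y)=\sum_{t=1}^Ty_t,\qquad U(y)=\sum_{t=1}^T(y_t-y_{t-1})^+.
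\]
We assume that the costs $s_1$ and $s_2$ of de-energizing and re-energizing the whole area are constant, and set $K=s_1+s_2>0$. Every section is eventually re-energized, so the total switching cost is $KU(y)$. The expected saving relative to never calling a PSPS is
\begin{equation}\label{eq:J}
J(y)=\E\left[\sum_{t=1}^Tr_ty_t-KU(y)-\gamma\,(S(y)-N)^+\right],
\end{equation}
where $\gamma\in(0,\infty]$ is the penalty per day over budget. The case $\gamma=\infty$ is a hard budget. We let $\Gamma=\min\{\gamma,R\}$.

Let $V_m$ be the maximum of $J$ over $\mathcal Y_m$-valued schedules. Then $V_1$ corresponds to the first problem of \citet{LL}, and $V_1\le V_m\le V_\infty$. We call $V_m-V_1$ the \emph{gain} from $m$ sections. Randomization independent of the weather does not increase $V_m$, because we can condition on it.

\subsection{Scenario 1: Arbitrary Weather}\label{sec:s1}
Let $\varphi_\infty(x)=x(1-x)$, and let $\varphi_m$ be its piecewise linear interpolant at the points of $\mathcal Y_m$. Define
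\[
H=T\varphi_m(N/T).
\]
Thus $H=N(1-N/T)$ if $m=\infty$, and $H=N(1-1/m)$ if $m\le T/N$. Let $G_m$ be the supremum of $V_m-V_1$ over all weather processes, for given $T,N,K,\gamma$, and $R$.

\begin{proposition}\label{prop:main}
For all $2\le m\le\infty$,
\begin{equation}\label{eq:main}
\tfrac12\sqrt{K\Gamma H}-3K-\tfrac32\Gamma\;\le\;G_m\;\le\;\tfrac12\sqrt{K\Gamma H}+14K,
\end{equation}
and
\begin{equation}\label{eq:order}
\min\left\{\tfrac14\sqrt{K\Gamma H},\ \tfrac1{24}KH\right\}-3K\;\le\;G_m\;\le\;2KH+2K.
\end{equation}
The lower bounds already hold for benefits of the form~\eqref{eq:r}, with a finite Markov chain that depends on the parameters.
\end{proposition}

For fixed costs, \eqref{eq:main} determines $G_m$ up to an error that does not depend on $T$, $N$, or $m$. For example, if $N$ is large and $N/T$ is small, then $G_2$ is about $71\%$ of $G_\infty$. The bounds~\eqref{eq:order} cover budgets that are small relative to $\Gamma/K$. Together, they show that $G_m$ has the order of $\min\{\sqrt{K\Gamma H},KH\}$ for all parameters, up to an additive $O(K)$.

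\subsection{Scenario 2: Ergodic Weather}\label{sec:s2}
The weather behind the lower bound is correlated over the whole season. For a fixed ergodic chain with time-invariant costs, the gain is much smaller.

\begin{proposition}\label{prop:ergodic}
Let the filtration be generated by a finite, irreducible, aperiodic Markov chain $\XX_t$ with transition matrix $\mathbf P$ and any initial distribution. Suppose $r_t=r(\XX_t)$. Then there is a constant $C$, depending only on $\mathbf P$, $r$, $K$, and $\Gamma$, such that $V_\infty-V_1\le C\log T$ for all $1\le N<T$.
\end{proposition}

No nondegeneracy condition is placed on the ratio $N/T$.

\subsection{Scenario 3: Known Weather}\label{sec:s3}
The last result is elementary. It shows that a growing gain requires uncertainty.

\begin{proposition}\label{prop:known}
If $r_1,\dots,r_T$ are known on the first day, then $V_\infty-V_1\le K$.
\end{proposition}

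\section{Analysis of Scenarios}\label{sec:analysis}

\subsection{Largest Gain for Scenario 1}
We first pass to continuous time. We then construct the rounding rule, deduce the upper bounds, and match them with an explicit weather process.

\subsubsection{Problem Reformulation.}
\begin{lemma}\label{lem:penalty}
Replacing $\gamma$ by $\Gamma$ does not change $V_m$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Suppose $\gamma>R$. Lowering the penalty cannot decrease $V_m$. Conversely, truncate a schedule by setting $y'_t=\min\{y_t,(N-\sum_{i<t}y_i)^+\}$. Then $y'$ is $\mathcal Y_m$-valued, pays no penalty, and satisfies $U(y')\le U(y)$. It loses at most $R(S(y)-N)^+$ in benefits.
\end{proof}

From now on, the penalty is $\Gamma$. A \emph{signal} is a right-continuous step function $y:[0,T)\to[0,1]$, with $y(0-)=0$. Let $S(y)$ be its integral and $U(y)$ the sum of its upward jumps. We identify day $t$ with $[t-1,t)$, so schedules are signals and $J$ extends to random signals. A random signal is \emph{admissible} if its restriction to $[0,t)$ is determined by $\mathcal F_t$ and independent randomization, for each $t$.

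We use two elementary facts. First, if $\xi$ is uniform on $(0,1)$, then the \emph{threshold rounding} $u=\one\{\xi<y\}$ satisfies $\E u=y$ and $\E U(u)=U(y)$. Second, exchanging the tails of two binary signals at some time increases their total number of upward jumps by at most one.

\begin{lemma}\label{lem:days}
Every admissible binary signal $v$ satisfies $J(v)\le V_1$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:days}]
Let $W_t=\int_0^tv$, let $\omega$ be uniform on $[0,1)$, and set
\begin{equation}\label{eq:systematic}
u_t=\lfloor W_t+\omega\rfloor-\lfloor W_{t-1}+\omega\rfloor\in\{0,1\}.
\end{equation}
Given $v$, the mean of $u_t$ is $W_t-W_{t-1}$, so the expected benefit is unchanged. The sum $S(u)$ has mean $W_T$ and equals $\lfloor W_T\rfloor$ or $\lceil W_T\rceil$. The penalty is affine between these integers, so its expectation is also unchanged. Lastly, $u_t$ is a value that $v$ takes on $[t-1,t)$. Hence $U(u)\le U(v)$.
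\end{proof}

\subsubsection{Online Rounding.}
In this subsection, $y$ is a fixed signal and expectations refer to the rounding. A rule is \emph{online} if its output up to time $s$ depends only on $y$ up to time $s$ and on independent randomization. The \emph{clock} of $y$ is
\[
h(s)=\int_0^sy(1-y).
\]
We keep the accumulated rounding error uniformly distributed on a \emph{window} $[c-Q/2,c+Q/2]$. Its center $c$ and width $Q$ are functions of the clock. Primes denote right derivatives with respect to the clock, $\Delta$ denotes a jump, and $\TV$ denotes total variation.

\begin{lemma}\label{lem:window}
Let $c$ and $Q>0$ be continuous and piecewise linear, with $\beta:=|c'|+|Q'|/2\le1$. Let $x_0$ be uniform on the window at time $t_0$. There is an online rule producing a binary signal $v$ on $[t_0,T)$ such that:
\begin{enumerate}
\item[(a)] $\E v=y+c'y(1-y)$ at all times;
\item[(b)] $x_0+\int_{t_0}^s(v-y)$ stays in the window, and is uniform on it at each time $s$;
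\item[(c)] for each $t_1>t_0$, the expected number of upward jumps of $v$ in $(t_0,t_1)$ is at most
\[
\sum_{s\in(t_0,t_1):\,\Delta y>0}\big[\Delta y+c'\,\Delta(y(1-y))\big]
+\int_{h(t_0)}^{h(t_1)}\frac{1+\beta}{Q}\,dh+\frac{\TV(c')}4+\frac{\TV(Q')}{32}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
Divide time into the maximal intervals on which $y$, $c'$, and $Q'$ are constant. On each, let
\[
p(z)=y+(c'+Q'z)\,y(1-y),\qquad |z|\le\tfrac12.
\]
Because $\beta\le1$, we have $0<p<1$ whenever $0<y<1$. We construct a pair $(Z,v)$ with the following invariant: $Z$ is uniform on $[-\frac12,\frac12]$ and $\Pr[v=1\mid Z]=p(Z)$. Initially, $Z=(x_0-c)/Q$ and $v$ is drawn accordingly.

\emph{Within an interval.} If $y\in\{0,1\}$, then $v=y$ and $Z$ stays constant. Otherwise, let $j=p(1-p)$, which is positive and concave in $z$. At the start of the interval, draw $\ell$ uniformly from $(0,j(Z))$. The set $I_\ell=\{z\in[-\frac12,\frac12]:j(z)\ge\ell\}$ is an interval of positive length containing $Z$. Let
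\begin{equation}\label{eq:flow}
Q\,\frac{dZ}{ds}=v-p(Z),
\end{equation}
and flip $v$ whenever $Z$ reaches an endpoint of $I_\ell$.

In the time variable $\int ds/Q$, the motion for fixed $\ell$ is periodic and has speed $|v-p(z)|$. The initial density of $(Z,v,\ell)$ on $\{\ell<j(z)\}$ is $p/j=1/(1-p)$ for $v=1$, and $(1-p)/j=1/p$ for $v=0$. This is the reciprocal of the speed. The density is therefore invariant, and the probability flux along the orbits with level in $d\ell$ is $d\ell$. Each orbit has one upward flip, so upward flips occur at the expected rate
\[
\max_zj(z)\le y(1-y)+\max_z|p(z)-y|\le(1+\beta)\,y(1-y).
\]
Integrating against $ds/Q$ gives the integral in (c).

\emph{Between intervals.} When $p$ changes from $p_{\rm old}$ to $p_{\rm new}$, we keep $Z$ and update $v$ by the monotone coupling of the two Bernoulli distributions. This preserves the invariant, and an upward flip has probability $\int(p_{\rm new}-p_{\rm old})^+dz$. Using the new values of $c'$ and $Q'$, we have
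\[
p_{\rm new}-p_{\rm old}=\big[\Delta y+(c'+Q'z)\,\Delta(y(1-y))\big]+(\Delta c'+z\,\Delta Q')\,y_{\rm old}(1-y_{\rm old}).
\]
The map $y\mapsto y+by(1-y)$ is increasing for $|b|\le1$, so the bracket has the sign of $\Delta y$ for every $z$. Its integral is $\Delta y+c'\Delta(y(1-y))$. The positive part of the last term has integral at most $|\Delta c'|/4+|\Delta Q'|/32$. This proves (c).

Part (a) follows from $\E v=\int p\,dz$. By~\eqref{eq:flow}, the time derivative of $c+QZ$ is $(p(Z)-y)+(v-p(Z))=v-y$, which proves (b).
\end{proof}

A window of width $Q$ costs about $K/Q$ per unit of clock in extra switching, and at most $\Gamma Q/8$ in penalties at the end. We shrink the window so that the total does not depend on where the clock stops. The error starts at zero, so we must also spread it over the window with a bounded number of extra switches.

\begin{theorem}\label{th:round}
Let $H,K,\Gamma>0$. There is an online rule that maps every signal $y$ with $h(T)\le H$ to a binary signal $v$ such that $\E v=y$ at all times and, with $D(s)=\int_0^s(v-y)$,
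\begin{equation}\label{eq:round}
K\big(\E U(v)-U(y)\big)+\Gamma\E\left[D(T)^+\right]\le\tfrac12\sqrt{K\Gamma H}+13K.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:round}]
Let
\[
\varepsilon=K/\Gamma,\qquad B(h)=4\sqrt{\varepsilon(H+\varepsilon-h)},\qquad L=B(0)/6.
\]
On $[0,H]$, we have $B\ge4\varepsilon$ and $B'=-8\varepsilon/B\in[-2,0)$. Let $t_1$ be the first time at which the clock equals $L$, or $T$ if there is none.

\emph{First stage: $[0,t_1)$.} Apply Lemma~\ref{lem:window} twice from time $0$, with $Q=L/2$, $c=\pm h$, and auxiliary uniform starting points. This gives signals $v_+$ and $v_-$. By (b), their errors $D_\pm(s)=\int_0^s(v_\pm-y)$ satisfy
\begin{equation}\label{eq:aux}
|D_\pm\mp h|\le L/2.
\end{equation}
Independently, draw $\xi$ uniformly from $[0,L]$ and toss a fair coin. The signal $v$ follows $v_+$ or $v_-$ according to the coin. It changes to the other one at the first time when $D_+-D_-=\xi$.

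The two outcomes of the coin sum to $v_++v_-$. The terms containing $c'=\pm1$ in (a) and (c) therefore cancel, and $\E v=y$. The expected upward variation of $v$ on $[0,t_1)$ exceeds that of $y$ by at most
\begin{equation}\label{eq:stage1}
1+4+\tfrac12.
\end{equation}
These terms account for the jump at time $0$, the integral in (c), and the exchange of tails.

Before the change, $D$ equals $D_+$ or $D_-$. After it, $D$ equals $D_-+\xi$ or $D_+-\xi$, respectively. Hence $|D|\le3L/2$ throughout. If $t_1<T$, then~\eqref{eq:aux} gives $D_+(t_1)-D_-(t_1)\ge L$, so the change has occurred by time $t_1$. Given $v_\pm$ and the coin, $D(t_1)$ is then uniform on an interval of length $L$. Its center $c_0$ is $D_-(t_1)+L/2$ or $D_+(t_1)-L/2$. Thus $|c_0|\le L$ and $\E c_0=\E D(t_1)=0$.

\emph{Second stage: $[t_1,T)$.} Given $v_\pm$ and the coin, apply Lemma~\ref{lem:window} with $x_0=D(t_1)$ and, for $L\le h\le H$,
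\[
c(h)=c_0\,(2-h/L)^+,\qquad
Q(h)=\begin{cases}L,&h\le2L,\\ \min\{L+2(h-2L),\ B(h)+4\varepsilon\},&h>2L.\end{cases}
\]
If $2L\le H$, then $B(0)-B(2L)\le32\varepsilon L/B(0)=16\varepsilon/3$. Hence $B(2L)+4\varepsilon\ge2B(0)/3>L$, and $Q$ is continuous. It is concave on $[2L,H]$, with slopes in $[-2,2]$. We therefore have $\beta\le1$, $\TV(c')\le1$, $\TV(Q')\le6$, and $Q\le2B(0)=12L$.

The lemma requires $Q$ to be piecewise linear, so we use its interpolant on a fine grid containing its breakpoints. The four bounds above are preserved. As the mesh tends to zero, the width and the integral in (c) converge uniformly in $h(T)$. We fix the mesh so that the effect on~\eqref{eq:round} is at most $K/2$, and compute with $Q$ itself.

Because $\E c_0=0$, the terms containing $c'$ in (a) and in the sum in (c) again average to zero. The integral in (c) is at most $2$ over $[L,2L]$, and at most $\ln12$ over the arc where $Q$ increases. On the arc where $Q$ decreases, the integrand is
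\[
\frac{1+4\varepsilon/B}{B+4\varepsilon}=\frac1B.
\]
Let $\eta=h(T)$, and let $I$ be the integral over the part of this last arc that precedes $\eta$. Adding~\eqref{eq:stage1} and one possible jump at $t_1$ gives
\[
\E U(v)-U(y)\le\tfrac{11}2+1+2+\ln12+\tfrac14+\tfrac6{32}+I\le\tfrac{23}2+I.
\]

If $\eta\le2L$, then $I=0$, $|D(T)|\le3L/2$, and $\E D(T)=0$. Hence $\E[D(T)^+]\le3L/4=B(0)/8$. If $\eta>2L$, then $D(T)$ is uniform on a centered interval of length $Q(\eta)$, and
\[
\E[D(T)^+]\le\frac{B(\eta)+4\varepsilon}8,\qquad I\le\int_0^\eta\frac{dh}B=\frac{B(0)-B(\eta)}{8\varepsilon}.
\]
In both cases,
\[
KI+\Gamma\E[D(T)^+]\le\frac{\Gamma B(0)}8+\frac K2=\tfrac12\sqrt{K\Gamma H+K^2}+\frac K2\le\tfrac12\sqrt{K\Gamma H}+K.
\]
Adding $23K/2$ and the interpolation error yields~\eqref{eq:round}.
\end{proof}

\subsubsection{Upper Bounds.}
\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:main}]
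Let $y$ attain $V_m$. Let $\sigma$ be the first time $s$ at which $\int_0^sy=N$ or $\int_0^s(1-y)=T-N$. The two integrals sum to $s$, so $\sigma\le T$. Let $\tilde y$ equal $y$ before $\sigma$ and its threshold rounding from $\sigma$ on.

In the first case, every continuation after $\sigma$ has $S\ge N$. In the second, every continuation has $S\le N$. The penalty is thus affine in the continuation, and rounding preserves its expectation. Only the jump at $\sigma$ can add to the expected switching cost. Hence $J(\tilde y)\ge V_m-K$.

The clock of $\tilde y$ ends at $\int_0^\sigma\varphi_m(y)$. By the definition of $\sigma$, the restriction of $y$ to $[0,\sigma)$ extends to a signal with integral $N$. Because $\varphi_m$ is nonnegative and concave, Jensen's inequality gives
\[
\int_0^\sigma\varphi_m(y)\le T\varphi_m(N/T)=H.
\]
Apply Theorem~\ref{th:round} to each path of $\tilde y$. The resulting signal $v$ is admissible and has the same expected benefit. Moreover, $(S(v)-N)^+\le(S(\tilde y)-N)^++D(T)^+$. By Lemma~\ref{lem:days},
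\[
V_1\ge J(v)\ge V_m-\tfrac12\sqrt{K\Gamma H}-14K.
\]

For~\eqref{eq:order}, start the threshold rounding at time $\lceil\sigma\rceil$ instead. This gives a schedule $\hat y$ with $J(\hat y)\ge V_m-K$ and clock at most $H+\frac14$. Apply~\eqref{eq:systematic} with $W_t=\sum_{i\le t}\hat y_i$. As before, the expected benefit and penalty are unchanged. Given $\hat y$,
\[
\Pr[u_{t-1}=0,u_t=1]\le\min\{\hat y_t,1-\hat y_{t-1}\}\le(\hat y_t-\hat y_{t-1})^++2\hat y_t(1-\hat y_t).
\]
Summing over $t$ gives $V_1\ge V_m-K-2K(H+\frac14)$.
\end{proof}

\subsubsection{Lower Bounds.}
The extremal season begins with moderate risk. At a random time, a storm arrives, and its length is about the budget that a steadily spending operator would have left.

\begin{proof}[Proof of the lower bounds in Proposition~\ref{prop:main}]
\emph{The weather.} If $m=\infty$, let $\bar y_t=N/T$. Otherwise, spread $mN$ units of size $1/m$ as evenly as possible over the $T$ days, with the larger values first. In both cases, $\bar y$ is nonincreasing, has at most one jump in $(0,T)$, has $S(\bar y)=N$, and has a clock $h$ with $h(T)=H$. Let $\bar S_t=\sum_{i\le t}\bar y_i$. Let $\theta$ be a random time with
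\[
\Pr[\theta>s]=F(s):=\sqrt{1-h(s)/H}.
\]
Set $\tau=\lceil\theta\rceil$ and $n=\lfloor N-\bar S_\tau\rfloor\le T-\tau$. Let $\mathcal F_t$ be generated by $\min\{\tau,t\}$, and let
\[
r_t=\begin{cases}\Gamma/2,&t\le\tau,\\ \Gamma,&\tau<t\le\tau+n,\\ 0,&t>\tau+n.\end{cases}
\]
To obtain the form~\eqref{eq:r}, take positive constants with $A-a=R$. Let $\XX_t$ record $t$, $\min\{\tau,t\}$, and a bit, which is the value of $f$. The bit of day $t+1$ is one with probability $(r_t+a)/A$, using fresh randomness. Observing the bits amounts to independent randomization, and does not change $V_1$ or $V_m$.

\emph{The gain.} The schedule that follows $\bar y$ through day $\tau$, equals $1$ during the storm, and then equals $0$ has $S\le N$ and $U\le2$. Therefore,
\begin{equation}\label{eq:frac}
V_m\ge\Gamma N-\tfrac\Gamma2\E\bar S_\tau-\Gamma-2K.
\end{equation}
Now consider an optimal binary schedule. On $\{\tau\ge t\}$, its decision on day $t$ is a constant $w_t$. Let $D(s)=\int_0^s(w-\bar y)$ and $W=\bar S_\tau+D(\tau)$, and let $U_\tau$ count the upward jumps of $w$ in $[0,\tau)$. The benefit earned after day $\tau$, net of the penalty, is at most $\Gamma\min\{n,N-W\}\le\Gamma(N-\bar S_\tau-D(\tau)^+)$. The total saving is thus at most
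\[
\Gamma N-\tfrac\Gamma2\bar S_\tau-\tfrac\Gamma2|D(\tau)|-KU_\tau.
\]
We have $|D(\tau)|\ge|D(\theta)|-1$, and $U_\tau$ is at least half the number of jumps of $w$ before $\theta$. With~\eqref{eq:frac}, this gives
\begin{equation}\label{eq:track}
V_m-V_1\ge\mathcal C-\tfrac32\Gamma-2K,\qquad
\mathcal C:=\frac\Gamma2\E|D(\theta)|+\frac K2\sum_{s:\,\Delta w(s)\ne0}F(s).
\end{equation}

\emph{A potential function.} It remains to bound $\mathcal C$ for every binary signal $w$. Let $\zeta(x)=\int_0^x(1-|z|)^+dz$. Then $|\zeta|\le\frac12$ and $|\zeta(x)-x\zeta'(x)|\le\frac12$. Let $\kappa=2\sqrt{KH/\Gamma}$. While $F>0$, define
\[
\Phi=K\,(w+\bar y-1)\,F\,\zeta(x),\qquad x=\frac D{\kappa F}.
\]
Dots denote time derivatives. For both values of $w$, we have $(w+\bar y-1)(w-\bar y)=\bar y(1-\bar y)=\dot h$. Also, $|w+\bar y-1|\le1$ and $|\dot F|=\dot h/(2HF)$. Between jumps,
\begin{align*}
\dot\Phi&=\frac K\kappa\,\zeta'(x)\,\dot h+K(w+\bar y-1)\big(\zeta(x)-x\zeta'(x)\big)\dot F\\
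&\ge\frac K\kappa(1-|x|)\,\dot h-\frac K2|\dot F|
=\frac K\kappa\,\dot h-\frac\Gamma2|D|\,|\dot F|-\frac K2|\dot F|.
\end{align*}
A jump of $w$ at time $s$ lowers $\Phi$ by at most $KF(s)/2$, and the jump of $\bar y$ lowers it by at most $K/2$. Lastly, $\Phi(0)=0$, and $\Phi\to0$ as $F\to0$. Integrating up to the first zero of $F$ gives
\[
\mathcal C\ge KH/\kappa-K=\tfrac12\sqrt{K\Gamma H}-K.
\]
Substituting in~\eqref{eq:track} proves~\eqref{eq:main}.

For~\eqref{eq:order}, repeat the construction with $\Gamma_0=\min\{\Gamma,KH/36\}$ in place of $\Gamma$. The benefits are at most $\Gamma_0$, so Lemma~\ref{lem:penalty} allows us to take the penalty to be $\Gamma_0$. Because $\frac32\Gamma_0\le\frac14\sqrt{K\Gamma_0H}$, the gain is at least $\frac14\sqrt{K\Gamma_0H}-3K$, which is the stated bound.
\end{proof}

\subsection{Logarithmic Bound for Scenario 2}
An \emph{episode} of a schedule is a maximal run of consecutive days with $0<y_t<1$. We show that schedules with short episodes can be rounded cheaply. We then show that, outside a simple case, optimal episodes are short.

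\begin{lemma}\label{lem:episode}
For any weather process and schedule $y$, let $M$ be the length of the longest episode. Then $V_1\ge J(y)-\frac\Gamma4\E M$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:episode}]
We round each path of $y$ online. Outside episodes, let $u_t=y_t$. At the start of an episode, the accumulated error $D=\sum(u_i-y_i)$ has a finitely supported distribution, determined by the past of $y$. If $D=d$, draw $\xi$ uniformly between $\Pr[D<d]$ and $\Pr[D\le d]$. Then $\xi$ is uniform on $(0,1)$, and $D$ is a nondecreasing function of $\xi$. Set $u_t=\one\{\xi<y_t\}$ throughout the episode.

We have $\E u_t=y_t$. Two consecutive days either share a threshold or include a day on which $y$ is binary, so $\E U(u)=U(y)$.

The error added by an episode is a nonincreasing function of $\xi$, with oscillation at most $M$. The sum of a nondecreasing and a nonincreasing function has oscillation at most the larger of their oscillations. By induction, the final error lies in an interval $[-d_1,d_2]$ of length at most $M$. It has mean zero, so either it vanishes or $\E[D^+]\le d_1d_2/(d_1+d_2)\le M/4$. The expected penalty thus increases by at most $\Gamma M/4$. Averaging over the weather completes the proof.
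\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ergodic}]
Consider $\mathcal F_T$-measurable variables $\Lambda\in[0,\Gamma]$ and adapted processes $\psi_t\in[0,K]$, with $\psi_{T+1}=0$. Let $\lambda_t=\E_t\Lambda$. Writing each positive part in~\eqref{eq:J} as a maximum gives
\begin{equation}\label{eq:lagrangian}
J(y)=\min_{\Lambda,\psi}\left\{N\E\Lambda+\E\sum_{t=1}^Ty_t\left(r_t-\lambda_t-\psi_t+\E_t\psi_{t+1}\right)\right\}.
\end{equation}
Let $\bar r$ be the stationary mean of $r$, and let $g$ solve the Poisson equation $g-\mathbf Pg=r-\bar r$. Set $\delta=\max g-\min g-K$.

\emph{Case $\delta\le0$.} The choice $\psi_t=g(\XX_t)-\min g$ for $t\le T$ is feasible, and gives $r_t-\psi_t+\E_t\psi_{t+1}\le\bar r$. Hence
\[
V_\infty\le\max_{0\le x\le T}\{\bar rx-\Gamma(x-N)^+\}.
\]
The maximum is attained at some $x\in\{0,N,T\}$. Calling a full PSPS on the first $x$ days has switching cost at most $K$. By the Poisson equation, its expected benefit is at least $\bar rx-K$. Therefore $V_\infty-V_1\le2K$.

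\emph{Case $\delta>0$.} The expression in~\eqref{eq:lagrangian} is biaffine on a product of polytopes, so it has a saddle point $(y,\Lambda,\psi)$. Then $J(y)=V_\infty$, and the coefficient of $y_t$ vanishes almost surely on $\{0<y_t<1\}$. Extend the chain to day $T+1$, and define
\[
\chi_t=\psi_t-g(\XX_t),\qquad \mu_t=\lambda_t-\bar r.
\]
Both are bounded in absolute value by $b=K+\Gamma+|\bar r|+\max|g|$, and $\mu$ is a martingale. Write $\Delta\chi_t=\chi_{t+1}-\chi_t$, and similarly for $\mu$. The vanishing of the coefficient means that
\begin{equation}\label{eq:drift}
\E_t\Delta\chi_t=\mu_t\qquad\text{on }\{0<y_t<1\}.
\end{equation}

Fix a day $t_0$. Let $\sigma$ be the first $t\ge t_0$ with $y_t\in\{0,1\}$, where $y_{T+1}=0$. In the next two paragraphs, expectations are conditional on $\mathcal F_{t_0}$ and sums range over $t_0\le t<\sigma$. Let
\[
n=\E[\sigma-t_0],\qquad\alpha=\E\sum\mu_t^2,\qquad\nu=\E\sum(\Delta\chi_t)^2.
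\]

We first bound $\nu$ from above. For $t_0\le t<\sigma$, \eqref{eq:drift} gives
\begin{align*}
\E_t[\mu_{t+1}\chi_{t+1}]-\mu_t\chi_t&=\mu_t^2+\E_t[\Delta\mu_t\,\Delta\chi_t],\\
\E_t[\chi_{t+1}^2]-\chi_t^2&=2\chi_t\mu_t+\E_t[(\Delta\chi_t)^2].
\end{align*}
Because $\mu$ is a martingale, $\E\sum(\Delta\mu_t)^2\le b^2$. Summing and using the Cauchy--Schwarz inequality yields $\alpha\le2b^2+b\sqrt\nu$ and $\nu\le b^2+2b\sqrt{n\alpha}$. Trivially, $\nu\le4b^2n$, so $\alpha\le2b^2(1+\sqrt n)$ and
\begin{equation}\label{eq:nuup}
\nu\le b^2\left(1+2\sqrt{2n(1+\sqrt n)}\right).
\end{equation}

We now bound $\nu$ from below. Choose $d$ and $\pi_0>0$ such that all entries of $\mathbf P^d$ are at least $\pi_0$. When the chain is at a maximizer of $g$, we have $\chi\le K-\max g$. When it is at a minimizer, we have $\chi\ge-\min g$. These two half-lines are a distance $\delta$ apart, so one of them is at least $\delta/2$ from $\chi_t$. Hence
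\[
\E_t[(\chi_{t+d}-\chi_t)^2]\ge\pi_0\delta^2/4\qquad\text{for }t\le T-d.
\]
Sum this over $t_0\le t<\sigma$ with $t\le T-d$. There are at least $\sigma-t_0-d$ such days. The squares with $t+d\le\sigma$ total at most $d^2\sum(\Delta\chi_t)^2$. There are at most $d$ others, each at most $4b^2$. Therefore,
\begin{equation}\label{eq:nulow}
\tfrac14\pi_0\delta^2(n-d)\le d^2\nu+4b^2d.
\end{equation}

The bound~\eqref{eq:nuup} grows like $n^{3/4}$, so~\eqref{eq:nulow} forces $n\le n_0$. Here $n_0\ge1$ depends only on $b$, $d$, $\pi_0$, and $\delta$. Let $k=\lceil2n_0\rceil$. By Markov's inequality, given $\mathcal F_{t_0}$, the $k$ days starting at $t_0$ all lie in an episode with probability at most $\frac12$. Applying this to consecutive blocks and taking a union bound over the first day gives $\Pr[M\ge ik]\le T2^{-i}$ for all integers $i\ge0$. Thus $\E M\le k(\log_2T+3)$, and Lemma~\ref{lem:episode} completes the proof.
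\end{proof}

\subsection{Constant Bound for Scenario 3}
\begin{proof}[Proof of Proposition~\ref{prop:known}]
We may take the benefits and the schedules to be deterministic. For $\lambda\in[0,\Gamma]$, let
\[
J_\lambda(y)=\lambda N+\sum_{t=1}^T(r_t-\lambda)y_t-KU(y),
\]
so that $J=\min_\lambda J_\lambda$. By the minimax theorem, $\max_yJ_\lambda(y)=V_\infty$ for some $\lambda$. An optimal $y$ then has $J_\lambda(y)=V_\infty$. Threshold rounding preserves $J_\lambda$ on average, so each of its outcomes also has $J_\lambda=V_\infty$.

If all outcomes have $S\le N$, or all have $S\ge N$, then rounding preserves $J$ and the gain is zero. Otherwise, take outcomes $u$ and $u'$ with $S(u)<N<S(u')$. Follow $u$ through day $t$ and $u'$ afterwards. As $t$ increases from $0$ to $T$, the number of shutoff days moves from $S(u')$ to $S(u)$ in steps of at most one. It thus equals $N$ for some $t$. Call this schedule $w$, and let $w'=u+u'-w$. The exchange of tails gives $J_\lambda(w)+J_\lambda(w')\ge2V_\infty-K$. Because $J_\lambda(w')\le V_\infty$, we obtain $J(w)=J_\lambda(w)\ge V_\infty-K$.
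\end{proof}

\section{Weather-Contingent Pricing}\label{sec:price}
The second model of \citet{LL} replaces the penalty by a linear adjustment $\lambda(S(u)-N)$. This removes the budget from the state of the dynamic program and, for $0\le\lambda\le\gamma$, gives an upper bound on $V_1$. The bound can be tightened by letting the price be a random variable $\Lambda$ that depends on the weather of the whole season. Define
\[
\mathcal D=\min_{0\le\Lambda\le\gamma}\ \max_{u}\ \E\left[\sum_{t=1}^Tr_tu_t-KU(u)-\Lambda\,(S(u)-N)\right],
\]
where $\Lambda$ is finite and $u$ ranges over binary schedules.

\begin{proposition}\label{prop:price}
For every weather process, $\mathcal D=V_\infty$. The largest possible duality gap $\mathcal D-V_1$ is therefore $\frac12\sqrt{K\Gamma N(1-N/T)}+O(K+\Gamma)$. The gap is $O(\log T)$ under the assumptions of Proposition~\ref{prop:ergodic}.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:price}]
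By threshold rounding, the inner maximum does not change if $u$ ranges over $[0,1]$-valued schedules. It is at least $V_\infty$, because $\Lambda(S-N)\le\gamma(S-N)^+$. By Lemma~\ref{lem:penalty} and the minimax theorem, it equals $V_\infty$ for some $\Lambda\in[0,\Gamma]$. The rest follows from Propositions~\ref{prop:main} and~\ref{prop:ergodic}.
\end{proof}

For fixed $K$ and $\Gamma$, the best price relaxation is thus exact per round at the rate $T^{-1/2}$, without stationarity or ergodicity. This rate cannot be improved uniformly over weather processes.

\section{Numerical Examples}\label{sec:num}
We evaluate the bounds for $m=\infty$ with the costs used in \citep{LL}, namely $K=4$~M\$ and $R\approx1$~B\$.

First, take their single season, with $T=122$, $N=10$, and a hard budget. Then $H\approx9.2$ is much smaller than $\Gamma/K\approx250$, and~\eqref{eq:main} is not informative. Applying~\eqref{eq:systematic} to an optimal partial schedule creates at most $N$ shutoffs, so the gain is at most $KN=40$~M\$.

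Next, take a long program with $T=3660$ and $N=300$, and let the penalty be their daily adjustment, $\gamma=40.5$~M\$. Then $H\approx275.4$ and $\frac12\sqrt{K\Gamma H}\approx105.6$~M\$. By~\eqref{eq:main}, no weather process yields a gain above $162$~M\$, and some process yields more than $32$~M\$. In comparison, $KN=1200$~M\$, and the gain under known weather is at most $4$~M\$.

\section{Conclusion}\label{sec:conclusion}
In this work, we show that dividing an area into sections can reduce the cost of PSPSs even when all sections face the same risk. With a constant, proportional switching cost, the largest gain over all weather processes is $\frac12\sqrt{K\Gamma H}+O(K+\Gamma)$. The gain is at most logarithmic in the horizon for a fixed finite ergodic chain with time-invariant costs, and at most $K$ for known weather.

Two questions remain for future work. We do not know whether the logarithm in Proposition~\ref{prop:ergodic} is necessary. When $\Gamma/K$ is comparable to or larger than $H$, we have determined the order of the largest gain up to $O(K)$, but not its leading constant.

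\end{document}
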